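# A Tight Noise Floor for Mini-batch Online Filters in Linear Non-contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rank Differential Mechanism of Zhuo et al. (2023) attributes the high rank of non-contrastive features to a low-pass online filter or, interchangeably, a high-pass target filter. We show that for their online filters, which are computed from the SVD of a mini-batch, high rank cannot in general be strengthened to high rank with invariance to augmentation. Consider the mean gradient flow of the cosine loss, with a linear encoder of width $k$ and a regular filter of logarithmic slope $q$. Let the views be Gaussian, with their $k$ largest cross-view correlations summing to $m$. Then no full-rank run can permanently keep its stable rank far above the batch size while keeping its share of augmentation noise a fixed margin below
$$\frac{q}{1+q}\Big(1-\frac mk\Big).$$
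The bound is attained as the ratio of dimension to batch size grows. On the example that attains it, the corresponding target filter removes all the noise. So does a modified online predictor that has the same outputs as the original on every batch. The factor $q/(1+q)$ also appears in a model with unconstrained features and well-conditioned batches.

## 1 Introduction

Non-contrastive methods such as BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) have two jobs. They must spread the features over many dimensions, and they must keep augmentation noise out of those dimensions.

Zhuo et al. (2023) give a unified account of the first job, the Rank Differential Mechanism (RDM). They model an asymmetric module as a spectral filter and prove, under an eigenspace alignment hypothesis and further conditions, that it raises the effective rank. Their Algorithm 2 turns this into a method: take the SVD of the batch, and apply a low-pass filter to the online branch or a high-pass filter to the target branch. Their theory treats the two placements as equivalent.

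For the second job, Wang et al. (2021) prove that power-law online filters with suitable weight decay discard nuisance features. Their filters use population statistics, or a sample of size polynomial in the dimension. Zhuo et al., however, use batches of 128 to 512 with 2048 outputs. This leaves a question:

> *Can a mini-batch online filter sustain a rank beyond the batch size while keeping the features invariant?*

In the models below, it cannot once the width exceeds the number of useful features. Our contributions are as follows.

- **Low-pass filters amplify nuisance.** Take an invariant encoder whose features are linearly independent in each batch but not all orthogonal. A small independent feature in a spare coordinate grows, at the same rate whether it is invariant or pure noise (Theorem 1).
- **A tight noise floor.** For linear encoders on Gaussian views, we prove the bound in the abstract from every full-rank state, without assuming alignment or convergence (Theorem 3). Theorem 4 attains it. For the filter $\sigma\mapsto\sigma$, the floor approaches one third of the feature variance as $m/k\to0$. Theorem 2 is a counterpart for unconstrained features.
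- **A limit shared by all regular filters.** Suppose a constant fraction of the Gaussian coordinates is invariant and the dimension is large relative to the batch. From isotropic initialization, a feature with cross-view correlation $a$ never gets more than about $1/(1-a)$ times the variance of pure noise (Corollary 1).
- **Output spectra do not determine the outcome.** On the tight example, the noise vanishes if the filter moves to the target branch, or if only the backward pass is changed (Theorem 5).

## 2 Related Work

**Closed-form Predictors.** Tian et al. (2021) introduced DirectPred, which sets the predictor from a running correlation matrix. Wang et al. (2021) is the closest positive result. Our Gaussian model is a whitened version of theirs with a general augmentation spectrum. Both papers add a multiple of the identity to the predictor, and our repair in Section 5 is a variant of that device. Halvagal et al. (2023) derive eigenvalue dynamics for the cosine loss and interpret them as variance regularization. These analyses do not treat a predictor supported on the span of a small batch.

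**Spectral Transformations and Rank.** Weng et al. (2022; 2024) study whitening and other spectral transformations as remedies for dimensional collapse. Kakati (2026) observes experimentally that effective rank can rise while an encoder deteriorates. We prove that a specific method pays for rank with noise, and we determine the price.

**Mini-batch Bias.** Dai et al. (2026) analyze the finite-batch bias of Barlow Twins. Zhao et al. (2026) show that the plug-in bias of a Gaussian regularizer favors a misalignment of order $1/B$ at batch size $B$. The effect studied here has constant order throughout the regime where the stable rank is much larger than $B$. We know of no earlier lower bound of this kind for spectral predictors.

## 3 Low-pass Online Filters Amplify Nuisance

**Problem Setup.** A batch has $B\ge2$ positive pairs. Their outputs $z_b,z_b^+\in\mathbb R^k$ are the rows of $Z,Z_+$. Put
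$$G=ZZ^\top,\qquad H=Z_+Z^\top .$$
In all our results $G$ is almost surely invertible. Let $Z=U\Sigma V^\top$ be the thin SVD. We write filters as functions of the eigenvalues $\mu_j=\sigma_j^2$ of $G$. The online variant of Algorithm 2 of Zhuo et al. is
$$P=Vg(\Sigma^2)V^\top,\qquad p_b=Pz_b,\qquad \ell_b=-\frac{\langle p_b,z_b^+\rangle}{|p_b|\,|z_b^+|},\tag{1}$$
where gradients are stopped through $P$ and $z_b^+$. We study the flow that follows the expected mini-batch gradient. Symmetrizing over the two views does not change this flow.

**Definition 1.** A filter $g$ is *regular* if it is positive and real-analytic on $(0,\infty)$, and its slope $q(\mu)=\mu g'(\mu)/g(\mu)$ is positive and bounded.

All online filters below are regular. This covers every positive power, and three of the four online filters of Zhuo et al.: $\sigma$ (with $q=1/2$), $\log(1+\sigma)$ and $\log(1+\sigma^2)$. The fourth, $\log\sigma$, changes sign.

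Every update lies in the span of the online batch.

**Lemma 1.** *We have $-\nabla_{z_b}\ell_b=\sum_{b'}M_{bb'}z_{b'}$, where*
$$M_{bb'}=\frac{(HG^{-1}g(G))_{bb'}-r_b\,(g(G)^2)_{bb'}}{|p_b|\,|z_b^+|},\qquad r_b=\frac{(Hg(G))_{bb}}{|p_b|^2},\tag{2}$$
*and $|p_b|^2=(Gg(G)^2)_{bb}$. Moreover, $(MG)_{bb}=0$.*

The entry $M_{bb}$ is the rate at which a sample amplifies whatever is private to it. Its sign can be read from the filter.

**Lemma 2.** *Suppose row $b$ of $H$ equals row $b$ of $G-\nu I$. Let $\psi(\mu)=(1-\nu/\mu)/g(\mu)$. Then*
$$M_{bb}=-\frac{\sum_{j<l}U_{bj}^2U_{bl}^2\,g(\mu_j)^2g(\mu_l)^2\,(\mu_j-\mu_l)\big(\psi(\mu_j)-\psi(\mu_l)\big)}{|p_b|^3\,|z_b^+|}.\tag{3}$$
*The derivative $\psi'(\mu)$ has the sign of $\nu-\kappa(\mu)$, where*
$$\kappa(\mu)=\frac{q(\mu)}{1+q(\mu)}\,\mu .$$

The function $1-\nu/\mu$ is the Wiener filter for white noise of level $\nu$. So private noise grows whenever $g$ is steeper, on a logarithmic scale, than the Wiener filter. Zhuo et al. argue that augmentation noise makes the optimal predictor low-pass. Lemma 2 gives a converse effect: imposing a low-pass predictor makes the encoder supply the noise.

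**Theorem 1.** *Let $f$ be any encoder on a finite set of images that is invariant to augmentation. Batches consist of $B$ distinct random images. Assume that the features in every batch are linearly independent, and that some two images have non-orthogonal features.*

*Append one output coordinate, so that $z=(f,w\xi)$. The pairs $(\xi_b,\xi_b^+)$ are bounded, i.i.d. and independent of the images, with mean zero, variance one and correlation $a$. Then, as $w\to0$,*
$$\dot w=(\rho+o(1))\,w,$$
*where $\rho>0$ does not depend on $a$.*

## 4 The Noise Floor of Online Filters

Theorem 1 says that noise enters. We now determine how much.

### 4.1 Unconstrained Features Settle at the Wiener Level

We begin with unconstrained features, the setting of Theorem 4 of Zhuo et al. There are $N$ images, and augmentation attaches a random sign to an image. The two views of image $s$ have unit-norm features $f_s\pm\xi_s$, so $\nu_s=|\xi_s|^2$ is the noise share of $s$. A batch has $B$ distinct uniformly random images, and all $2B$ signs are independent. The feature of a view $x$ follows $\dot z_x=\mathbb E[-\nabla_{z_1}\ell_1\mid x_1=x]$.

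**Theorem 2.** *Initially, let the $f_s$ be nonzero vectors in a subspace of dimension $m$. Let the $\xi_s$ be nonzero, mutually orthogonal, and orthogonal to that subspace. Suppose that at all times every batch Gram matrix has its spectrum in a compact interval $J\subset(0,\infty)$. Then, for all but at most $m$ images,*
$$\operatorname{dist}\big(\nu_s(t),\,\kappa(J)\big)\longrightarrow0 .$$

The initial noise may be arbitrarily small. For $g(\mu)=\mu^q$ and $J=[1-\epsilon,1+\epsilon]$, the noise share ends within a factor $1\pm\epsilon$ of $q/(1+q)$.

**Example 1.** Let $m>B^2/4$ be a power of two and $N=2m$. Let the $f_s$ point along the standard basis and the Walsh basis of $\mathbb R^m$, with all $\nu_s$ equal. Then the hypothesis holds with $\epsilon=B/(2\sqrt m)$, and no image is exceptional.

### 4.2 No Full-rank Run Stays Both High-rank and Invariant

Theorem 2 needs a very wide encoder and a structured initialization. The next result needs neither.

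**Gaussian Model.** The views $x,x^+\in\mathbb R^d$ are centered and jointly Gaussian, with identity covariances and
$$\mathbb E\,x^+x^\top=A=\operatorname{diag}(a_1,\dots,a_d),\qquad 1\ge a_1\ge\dots\ge a_d\ge0 .$$
Coordinate $i$ is invariant if $a_i=1$ and pure noise if $a_i=0$. The encoder is $z=Wx$, with $W\in\mathbb R^{k\times d}$ and $k\le d$. It follows
$$\dot W=\mathbb E\big[-\nabla_{z_1}\ell_1\;x_1^\top\big].\tag{4}$$

By Lemma 1, the flow conserves $\|W\|_F$. We take $\|W\|_F=1$, absorbing any other scale into $g$ and the unit of time, and write $q=q(1)$. For power filters, weight decay only reparametrizes the time of the normalized flow.

**Measures of Rank and Noise.** Let $C_z=WW^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, and let $C_+=WAW^\top$. Define
$$\operatorname{srank}(C_z)=\frac1{\lambda_1},\qquad \alpha=\operatorname{tr}C_+,\qquad \Phi(W)=\log\frac{\lambda_1}{(\lambda_1\cdots\lambda_k)^{1/k}}\ge0 .$$
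The *noise share* $1-\alpha=\frac12\mathbb E|z-z^+|^2$ is the fraction of feature variance caused by augmentation.

The key estimate shows that, at high rank, the filter acts only through the number $q$.

**Lemma 3.** *There are $c_0,C>0$, depending only on $g$, with the following property. Let $W$ have rank $k$ and $B\lambda_1\le c_0$. Let $v_j$ be an orthonormal eigenbasis of $C_z$, and put*
$$\omega_j=\frac{v_j^\top C_+v_j}{\lambda_j},\qquad \tau=(1+q)\alpha,\qquad T=\sum_l\lambda_l^2(\tau-\omega_l).$$
*Then*
$$\frac{v_j^\top\dot C_zv_j}{\lambda_j}=2(B-1)\big[\lambda_j(\omega_j-\tau)+T+e_j\big],\qquad |e_j|\le C\lambda_1\sqrt{B\lambda_1}.\tag{5}$$

The lemma needs no lower bound on the eigenvalues and no alignment of $C_z$ with $C_+$. It yields our main lower bound.

**Theorem 3.** *Let $m=a_1+\dots+a_k$. There is $C$, depending only on $g$, such that the following holds for every $\zeta\in(0,1]$. Suppose that $W(t_0)$ has rank $k$, and that throughout $[t_0,t_1]$*
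$$\operatorname{srank}(C_z)\ge\frac{CB}{\zeta^2}\qquad\text{and}\qquad 1-\alpha\le\frac q{1+q}\Big(1-\frac mk\Big)-\zeta .\tag{6}$$
*Then*
$$t_1-t_0\le\frac{k\,\Phi(W(t_0))}{(B-1)\,\zeta}.$$

Thus every full-rank state in the region (6) leaves it. Full-rank states are dense, so the interior of the region contains no stable equilibrium of any rank.

The proof shows that $\Phi$ falls at a constant rate inside the region. In other words, the mechanism keeps flattening the spectrum after the useful features have run out.

### 4.3 All Regular Filters Follow the Same Path

Now take $k=d$ and the isotropic initialization $W^\top W=I/d$. By symmetry, $W^\top W$ stays diagonal. In this subsection $\lambda_i$ denotes its $i$-th diagonal entry, the variance given to input coordinate $i$. Define
$$S(\theta)=\frac1d\sum_{i=1}^d\frac1{1-\theta a_i},\qquad \varepsilon=\sqrt{B/d}.$$

**Theorem 4.** *Suppose that $S(\theta_*)=1+1/q$ for some $\theta_*\in[0,1-\delta]$ with $\delta>0$. If $\varepsilon$ is small enough, there is a function $\theta(t)\in[0,1-\delta/2]$ such that, for all $i$ and all $t\ge0$,*
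$$d\,\lambda_i(t)=\frac{1+O(\varepsilon)}{S(\theta(t))\,(1-\theta(t)a_i)}\ \ge\ \frac q{1+q}-O(\varepsilon),\tag{7}$$
$$|\theta(t)-\theta_*|\le e^{-cBt/d}+O(\varepsilon).$$
*The threshold on $\varepsilon$, the constant $c>0$ and the implied constants depend only on $g$ and $\delta$.*

The hypothesis holds with $\delta=\pi q/(1+q)$ whenever a fraction $\pi>0$ of the coordinates is invariant. The other $a_i$ may be arbitrary.

The path in (7) consists of the normalized resolvents $(I-\theta A)^{-1}$, which have the form of regularized Laplacian kernels (Smola & Kondor, 2003). The path does not depend on the filter. The filter only sets the speed and the endpoint.

**Tightness of Theorem 3.** Let $A=\operatorname{diag}(I_m,0)$ with $m/d$ fixed. Each noise coordinate ends with variance $(1+O(\varepsilon))\,q/((1+q)d)$. Hence, for all large $t$,
$$1-\alpha=\frac q{1+q}\Big(1-\frac md\Big)+O(\varepsilon),$$
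while the stable rank remains of order $d$. The floor in (6) therefore cannot be raised.

The floor can be lowered by choosing a small $q$. However, this suppresses imperfect features along with the noise.

**Corollary 1.** *In the setting of Theorem 4, let $a_i<1$. The following hold at every time.*

1. *For every $j$, we have $\lambda_i/\lambda_j\le(1+O(\varepsilon))/(1-a_i)$.*
2. *Consider a linear probe that predicts the label $x_i$ from $n<d$ labeled i.i.d. examples. Suppose its weight vector lies in the span of their features, as in ridge regression or gradient descent from zero. Its expected squared error is at least*
$$1-\frac{(1+O(\varepsilon))\,n}{(1-a_i)^2\,d}.$$

So a feature with $a_i=1/2$ needs $\Omega(d)$ labels, whichever regular filter and stopping time are used.

The first bound is sharp. Suppose a positive fraction of the coordinates is invariant and $a_j=0$. The final ratio then tends to $1/(1-\theta_*a_i)$ as $\varepsilon\to0$. Since $S(\theta)\le1/(1-\theta)$, we have $\theta_*\ge1/(1+q)$, which tends to $1$ as $q\to0$.

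## 5 Designs That Escape the Floor

The floor arises because the rank-$B$ matrix $P$ erases the part of $z_b^+$ outside the span of the online batch. Two designs keep that part.

**Target Filter.** Leave $z_b$ unfiltered and replace $Z_+$ by $h(Z_+Z_+^\top)Z_+$, with $h=1/g$. This is the target variant of Zhuo et al.

**Completed Online Predictor.** Replace $P$ by
$$\widetilde P=P+g(1)\,(I-VV^\top).$$
Since $\widetilde Pz_b=Pz_b$, both branch outputs and the loss are unchanged on every batch. Only the gradient differs.

**Theorem 5.** *Let $A=\operatorname{diag}(I_m,0)$, $k=d$ and $W(0)^\top W(0)=I/d$. Suppose $m/d\ge C\sqrt{B/m}$, where $C$ depends only on $g$. Under either design,*
$$1-\alpha(t)\le e^{-mt/d},\qquad W^\top W\longrightarrow\tfrac1m\operatorname{diag}(I_m,0).$$

Both designs reach perfect invariance at stable rank $m$. For fixed $m/d<1$ and large $d/B$, Theorem 3 forbids this limit for the filter (1).

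The two placements of a filter are therefore not equivalent as training rules. Moreover, no criterion based only on the branch outputs of a given encoder, including their rank difference, can distinguish $P$ from $\widetilde P$.

## 6 Conclusion

For linear encoders on Gaussian views, a mini-batch online filter that sustains a stable rank far above the batch size cannot stay below the noise share $\frac q{1+q}(1-m/k)$, up to a vanishing error. This value is attained. The result does not contradict the rank increase proved by Zhuo et al. It limits what that increase can be made to imply.

Theorem 3 is silent when the stable rank is of order $B$ or less. We do not model batch normalization, momentum encoders or finite step sizes. Zhuo et al. report 64.67% ImageNet accuracy for an online filter and 67.73% for a target filter. Whether the noise floor contributes to that gap is an experimental question, which replacing $P$ by $\widetilde P$ would test.

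## A Omitted Proofs

Multiplying $g$ by a positive constant changes no update, so we assume $g(1)=1$. The norm $\|\cdot\|$ is the operator norm.

### A.1 Proof of Lemma 1

Differentiating (1) gives
$$-\nabla_{z_b}\ell_b=\frac{P(z_b^+-r_bp_b)}{|p_b||z_b^+|},\qquad r_b=\frac{\langle z_b^+,p_b\rangle}{|p_b|^2}.$$
Since $P=Z^\top G^{-1}g(G)Z$, we have
$$ZP=g(G)Z,\qquad ZP^2=g(G)^2Z,\qquad Z_+P=HG^{-1}g(G)Z.$$
These give (2). Finally, $(MG)_{bb}$ is the inner product of the update with $z_b$. It is a multiple of $\langle z_b^+-r_bp_b,p_b\rangle=0$. ∎

### A.2 Proof of Lemma 2

Write $\langle\varphi\rangle=\varphi(G)_{bb}=\sum_jU_{bj}^2\varphi(\mu_j)$. The hypothesis gives
$$(HG^{-1}g(G))_{bb}=\langle g^2\psi\rangle,\qquad (Hg(G))_{bb}=\langle\mu g^2\psi\rangle .$$
By (2),
$$|p_b|^3|z_b^+|\,M_{bb}=\langle g^2\psi\rangle\langle\mu g^2\rangle-\langle\mu g^2\psi\rangle\langle g^2\rangle .$$
Expanding the products and pairing $(j,l)$ with $(l,j)$ gives (3). Direct differentiation gives
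$$\psi'(\mu)=\frac{(1+q(\mu))\,(\nu-\kappa(\mu))}{\mu^2g(\mu)}.\tag{8}$$
∎

We will combine (3) with the identity
$$\sum_{j<l}U_{bj}^2U_{bl}^2(\mu_j-\mu_l)^2=(G^2)_{bb}-G_{bb}^2=\sum_{b'\ne b}G_{bb'}^2 .\tag{9}$$

### A.3 Proof of Theorem 1

By Lemma 1, $\dot w=w\,\mathbb E\sum_bM_{1b}\,\xi_b\xi_1$. As $w\to0$, the matrix $M$ converges uniformly to a matrix $M^0$ that depends only on the images. Independence gives $\rho=\mathbb EM^0_{11}$, which does not involve $a$.

At $w=0$ we have $H=G$. So Lemma 2 applies with $\nu=0$, and $\psi=1/g$ is strictly decreasing. By (3) and (9), $M^0_{11}\ge0$, with strict inequality whenever $G_{1b}\ne0$ for some $b\ne1$. This happens with positive probability. ∎

### A.4 Proof of Theorem 2 and Example 1

**Reduction.** In a configuration of the stated form, $G$ does not depend on the signs, and $|z_b^+|=1$. The matrix $M$ is linear in $H$. Averaging over the signs of the positive views replaces $H$ by $G-\operatorname{diag}(\nu_{s_1},\dots,\nu_{s_B})$. Call the resulting matrix $\bar M$. It depends only on the images.

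Averaging over the signs of the other online views gives
$$\dot f_s=\mathbb E\Big[\sum_b\bar M_{1b}f_{s_b}\,\Big|\,s_1=s\Big],\qquad \dot\xi_s=\mathbb E[\bar M_{11}\mid s_1=s]\;\xi_s .$$
So the $f_s$ stay in their subspace and each $\xi_s$ stays on its line. Unit norms are preserved by Lemma 1. The stated form therefore persists.

**Drift.** Write $\kappa(J)=[\kappa_-,\kappa_+]$ and $O_s=\sum_{s'\ne s}\langle f_s,f_{s'}\rangle^2$. Each $s'\neq s$ joins the batch of $s$ with probability $(B-1)/(N-1)$. By (3), (8), (9) and compactness of $J$, there is $c>0$ such that
$$\dot\nu_s\ge c\,\nu_s(\kappa_--\nu_s)\,O_s\quad\text{if }\nu_s<\kappa_-,$$
$$\dot\nu_s\le-c\,\nu_s(\nu_s-\kappa_+)\,O_s\quad\text{if }\nu_s>\kappa_+ .$$
Hence the distance from $\nu_s$ to $\kappa(J)$ is nonincreasing.

**Counting exceptions.** Call $s$ exceptional if this distance has a positive limit. Then $\nu_s$ is monotone, stays on one side of $\kappa(J)$, and is bounded away from zero. Integrating the drift inequality gives $\int_0^\infty O_s\,dt<\infty$.

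Also, $|f_s|^2=1-\nu_s$ is bounded away from zero. Above the interval, this follows from $\nu_s\le\nu_s(0)<1$. Below it, we have $\nu_s<\kappa_-\le\kappa(1)<1$, where $1\in J$ because $G$ has unit diagonal.

If there were $m+1$ exceptional images, their normalized vectors $f_s$ would become orthonormal along a sequence of times. This is impossible in dimension $m$.

**The example.** The flow commutes with orthogonal maps, with permutations of the images, and with negating both features of any one image. So it preserves every combination of these symmetries that fixes the initial state.

Index the standard basis $e_s$ by binary vectors. Each modulation $e_s\mapsto(-1)^{v\cdot s}e_s$ permutes the Walsh basis. The Walsh–Hadamard transform exchanges the two bases. Extend these maps to the span of the $\xi_s$ by the matching signed permutations.

Invariance under all modulations keeps the vector $f$ of image $e_s$ on the line through $e_s$. The symmetries act transitively on the images. So every $f_s$ stays on its line, and all $\nu_s$ stay equal.

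Consequently $G-I$ has a single off-diagonal block and its transpose. The block has at most $B^2/4$ entries, each of size at most $m^{-1/2}$. Thus $\|G-I\|\le B/(2\sqrt m)<1$. Since the $\nu_s$ are equal and $N>m$, no image is exceptional. ∎

### A.5 Proof of Lemma 3

We expand around the identity Gram matrix, a standard approach for high-dimensional kernel matrices (El Karoui, 2010). Put $\eta=B\lambda_1$. Constants depend only on $g$ and on the order of the moment taken. Only finitely many moments are used.

**Step 1: coordinates.** Express the inputs in the right singular vectors of $W$ that correspond to the $v_j$. This gives standard Gaussian matrices $Y,Y_+\in\mathbb R^{B\times k}$ with
$$Y_+=Y\Omega+\Xi .$$
Here $\Xi$ is independent of $Y$, and $\Omega$ is the compression of $A$ to the row space of $W$. Thus $0\preceq\Omega\preceq I$ and $\Omega_{jj}=\omega_j$.

With $\Lambda=\operatorname{diag}(\lambda_j)$, the matrix $M$ is a function of
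$$\Theta=(G,H,G_+)=(Y\Lambda Y^\top,\;Y_+\Lambda Y^\top,\;Y_+\Lambda Y_+^\top).$$
The mean of $\Theta$ is $\Theta_0=(I,\alpha I,I)$. We measure triples by the largest of their three operator norms. If $y_j$ is column $j$ of $Y$, Lemma 1 and exchangeability of the samples give
$$\frac{v_j^\top\dot C_zv_j}{2\lambda_j}=\frac1B\,\mathbb E\,y_j^\top My_j .\tag{10}$$

**Step 2: moments.** Fix unit vectors $u,u'\in\mathbb R^B$. By polarization, each of $u^\top Gu'$, $u^\top Hu'$ and $u^\top G_+u'$ is a difference of squared norms of two centered Gaussian vectors. Their covariances have trace at most $1$ and norm at most $\lambda_1$.

By Bernstein's inequality, each form deviates from its mean by more than $C(\sqrt{\lambda_1s}+\lambda_1s)$ with probability at most $4e^{-s}$. A union bound over $1/4$-nets of size $9^B$ gives
$$\big(\mathbb E\|\Theta-\Theta_0\|^p\big)^{1/p}\le C\sqrt\eta .\tag{11}$$

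For inverse moments, note that $\mathbb E\|G^{-1}\|^p$ is a symmetric convex function of $(\lambda_j)$. Let $D=\lfloor1/\lambda_1\rfloor$. The vector $(\lambda_j)$ is a convex combination of uniform distributions on $D$ coordinates. So it suffices to treat $G=XX^\top/D$, with $X\in\mathbb R^{B\times D}$ standard Gaussian.

For $D\ge B\ge2$, Proposition A.3 of Halko et al. (2011) gives
$$\Pr\{\|X^\dagger\|\ge s\}\le\Big(\frac{e\sqrt D}{(D-B+1)\,s}\Big)^{D-B+1}.$$
When $D\ge2B$, this yields $\Pr\{\|G^{-1}\|\ge s\}\le(2e/\sqrt s)^{D-B+1}$. Hence any fixed moment of $\|G^{-1}\|$, and likewise of $\|G_+^{-1}\|$, is bounded once $c_0$ is small.

Because the slope is bounded, $g$, $1/g$ and $g'$ grow at most polynomially in $\mu$ and $1/\mu$. By (2), $\|M\|$ therefore has a bounded fourth moment. The same bounds make the vector field (4) locally Lipschitz in this region.

**Step 3: linearization.** Write $K^\circ$ for a matrix $K$ with its diagonal set to zero. Formula (2) is built from products, diagonal parts, and analytic functions of matrices near $I$. By the Cauchy integral formula, its first two derivatives are bounded on a ball $\mathcal B$ around $\Theta_0$. The radius and the bounds do not depend on $B$ or $\alpha$.

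At $\Theta_0$, the numerator in (2) vanishes, the denominator is $1$, and $r_b=\alpha$. The derivatives of $g(\mu)/\mu$ and $g(\mu)^2$ at $1$ are $q-1$ and $2q$. To first order, varying $r_b$ affects only the diagonal. So the linear part of $M^\circ$ is
$$L=H^\circ+\alpha(q-1)G^\circ-2q\alpha\,G^\circ=H^\circ-\tau G^\circ .$$

On $\mathcal B$, let $R=M^\circ-L$. Extend $R$ to all $\Theta$ by radial retraction onto $\mathcal B$, which is $2$-Lipschitz. Then $R$ has zero diagonal, $R(\Theta_0)=0$, and
$$\|R(\Theta)-R(\Theta')\|\le C\|\Theta-\Theta'\|\big(\|\Theta-\Theta_0\|+\|\Theta'-\Theta_0\|\big).\tag{12}$$

The identity $(MG)_{bb}=0$ gives $M_{bb}=-(M^\circ G^\circ)_{bb}/G_{bb}$. Therefore
$$M=L+R(\Theta)-\operatorname{diag}(LG^\circ)+E,\tag{13}$$
where $\|E\|\le C\|\Theta-\Theta_0\|^3$ on $\mathcal B$. We insert the four terms of (13) into (10).

**Step 4: the term $E$.** By (11), $\Pr\{\Theta\notin\mathcal B\}\le C\eta^3$. Both $\|E\|$ and $|y_j|^2/B$ have bounded fourth moments. Hölder's inequality, applied on and off $\mathcal B$, bounds this contribution by $C\eta^{3/2}$.

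**Step 5: the term $R$.** Let $Y'$ be $Y$ with column $j$ set to zero. Put $Y_+'=Y'\Omega+\Xi$, and form $\Theta'$ from these two matrices. Then $\Theta'$ is independent of $y_j$. Since $R$ has zero diagonal, $\mathbb E\,y_j^\top R(\Theta')y_j=0$.

Let $\Omega_j$ and $y_j^+$ be the $j$-th columns of $\Omega$ and $Y_+$. We have
$$G-G'=\lambda_jy_jy_j^\top,\qquad H-H'=\lambda_jy_j^+y_j^\top+y_j(Y'\Lambda\Omega_j)^\top,$$
$$G_+-G_+'=y_j(Y_+\Lambda\Omega_j)^\top+(Y_+'\Lambda\Omega_j)y_j^\top .$$
Each summand is an outer product of $y_j$ with a centered Gaussian vector whose entries have variance at most $\lambda_1^2$. Thus $\|\Theta-\Theta'\|$ has $L^p$ norm at most $C\eta$. By (11), (12) and Hölder's inequality, the contribution of $R$ is at most $C\eta^{3/2}$.

**Step 6: the main terms.** Different rows are independent, so
$$\frac1B\,\mathbb E\,y_j^\top Ly_j=(B-1)\,\mathbb E\big[Y_{1j}(H_{12}-\tau G_{12})Y_{2j}\big]=(B-1)\lambda_j(\omega_j-\tau).$$
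For the diagonal term, average over row 2 and then use the Gaussian fourth-moment formula:
$$\begin{aligned}-\frac1B\,\mathbb E\,y_j^\top\operatorname{diag}(LG^\circ)\,y_j&=-(B-1)\sum_l\lambda_l^2\,\mathbb E\big[Y_{1j}^2\,((Y_+)_{1l}-\tau Y_{1l})\,Y_{1l}\big]\\&=(B-1)\big[T+2\lambda_j^2(\tau-\omega_j)\big].\end{aligned}$$
Both $\lambda_j^2$ and $\eta^{3/2}/(B-1)$ are at most $2\lambda_1\sqrt\eta$. This proves (5). ∎

### A.6 Proof of Theorem 3

For $C$ large, the first condition in (6) gives $B\lambda_1\le c_0$. By (5), $\log\det C_z$ has a bounded derivative, so $W$ keeps rank $k$ on $[t_0,t_1]$.

Average (5) over $j$, using $\sum_j\lambda_j(\omega_j-\tau)=\alpha-\tau=-q\alpha$:
$$\frac{d}{dt}\,\frac{\log\det C_z}{k}=2(B-1)\Big[-\frac{q\alpha}k+T+O\big(\lambda_1\sqrt{B\lambda_1}\big)\Big].$$
The function $\lambda_1$ is locally Lipschitz. At almost every time, its derivative is $v_1^\top\dot C_zv_1$ for a top eigenvector $v_1$. Subtract the last display from (5) with $j=1$. The term $T$ cancels, and $\omega_1\le1$ gives
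$$\dot\Phi\le2(B-1)\Big[\lambda_1(1-\tau)+\frac{q\alpha}k+C'\lambda_1\sqrt{B\lambda_1}\Big].$$

The sum $\sum_j\omega_j$ is the trace of a $k$-dimensional compression of $A$. By Ky Fan's inequality it is at most $m$. Hence $\alpha=\sum_j\lambda_j\omega_j\le\lambda_1m$, and
$$\dot\Phi\le2(B-1)\lambda_1\Big[1+\frac{qm}k-(1+q)\alpha+C'\sqrt{B\lambda_1}\Big].$$

The second condition in (6) says that $(1+q)\alpha\ge1+qm/k+(1+q)\zeta$. For $C$ large, the first condition gives $C'\sqrt{B\lambda_1}\le\zeta/2$. Since $\lambda_1\ge1/k$, we obtain $\dot\Phi\le-(B-1)\zeta/k$. Integrating and using $\Phi\ge0$ completes the proof. ∎

### A.7 Proof of Theorem 4

Flipping the sign of one coordinate in both views preserves the data distribution. So when $W^\top W$ is diagonal, the matrix $\mathbb E\sum_bM_{1b}x_bx_1^\top$ is diagonal. Since $\dot W$ equals $W$ times this matrix, $W^\top W$ stays diagonal. Lemma 3 then applies with $\omega_i=a_i$.

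Let $u_i=d\lambda_i$, so the $u_i$ have mean one. Primes denote derivatives with respect to $2(B-1)t/d$, and $\widehat T=d\cdot T$. Define $\beta,\gamma,\theta$ along the actual trajectory by
$$\beta'=\tau-\widehat T\beta,\quad\beta(0)=1;\qquad \gamma'=1-\widehat T\gamma,\quad\gamma(0)=0;\qquad\theta=\gamma/\beta .$$
Then $\beta>0$ and $\theta\ge0$. We work on the maximal initial time interval on which
$$\delta/4\le u_i\le4/\delta\quad\text{for all }i,\qquad\theta\le1-\delta/2 .\tag{14}$$

**The reciprocals obey a linear equation.** By (5) and (14),
$$(1/u_i)'=\tau-a_i-\widehat T/u_i+O(\varepsilon).$$
Let $\bar a$ be the mean of the $a_i$. Since $1/q=S(\theta_*)-1\le\bar a/\delta$, we have $\bar a\ge\delta/q$. Thus $\tau\ge\delta^2/(4q)$, and the error term above is at most $C\varepsilon\tau$.

Put $\Delta_i=1/u_i-\beta+\gamma a_i$. Then $\Delta_i(0)=0$ and
$$|\Delta_i'+\widehat T\Delta_i|\le C\varepsilon\tau=C\varepsilon\,(\beta'+\widehat T\beta).$$
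Multiply by $\exp\int\widehat T$ and integrate. This gives $|\Delta_i|\le C\varepsilon\beta$, uniformly in time. Therefore
$$u_i=\frac{1+O(\varepsilon)}{\beta\,(1-\theta a_i)}.$$
Averaging over $i$ gives $\beta=(1+O(\varepsilon))S(\theta)$. This proves the equality in (7) on our interval.

**The parameter approaches $\theta_*$.** We have
$$\theta\alpha=1-\frac1d\sum_iu_i(1-\theta a_i)=1-\frac1{S(\theta)}+O(\varepsilon).$$
Consequently
$$\beta\theta'=1-\theta\tau=\frac{1+q}{S(\theta)}-q+O(\varepsilon).$$
On $[0,1-\delta/2]$ we have $1\le S\le2/\delta$ and $\delta/q\le dS/d\theta\le4/\delta^2$. So $(1+q)/S(\theta)-q$ vanishes at $\theta_*$ and has derivative at most $-c<0$. Also, $\beta$ lies between two positive constants. Since $\theta(0)=0$, scalar comparison gives
$$\theta\le\theta_*+O(\varepsilon),\qquad|\theta-\theta_*|\le e^{-cBt/d}+O(\varepsilon).$$
In particular $S(\theta)\le1+1/q+O(\varepsilon)$, which gives the inequality in (7).

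**The interval is unbounded.** For small $\varepsilon$, these estimates give $\theta\le1-3\delta/4$ and $\delta/3\le u_i\le3/\delta$. So the boundary of (14) is never reached. ∎

### A.8 Proof of Corollary 1

The first claim follows from (7), because $(1-\theta a_j)/(1-\theta a_i)\le1/(1-a_i)$.

The second uses a span argument in the spirit of Warmuth & Vishwanathan (2005). Let $X\in\mathbb R^{n\times d}$ hold the labeled inputs, with columns $\chi_j$. As a linear function of the input, the probe has its coefficient vector in the column space of $\operatorname{diag}(\lambda)X^\top$. Let $\Pi$ be the orthogonal projection onto that space, and put $h_j=\mathbb E\,\Pi_{jj}$. The expected error is at least $1-h_i$, and $\sum_jh_j=n$.

With $w_j=\lambda_j^2$, we have
$$h_j=w_j\,\partial_jF(w),\qquad F(w)=\mathbb E\log\det\sum_jw_j\chi_j\chi_j^\top .$$
The function $F$ is symmetric and concave in $w$. Hence $w_j\le w_i$ implies $h_j/w_j\ge h_i/w_i$. By the Cauchy–Binet formula, $F$ is convex in $(\log w_j)$. Hence $w_j\ge w_i$ implies $h_j\ge h_i$.

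Together with the first claim, these give $h_j\ge(1-O(\varepsilon))(1-a_i)^2h_i$ for every $j$. Summing over $j$ completes the proof. ∎

### A.9 Proof of Theorem 5

For both designs, the updates are the rows of $M_1Z+M_2Z_+$, where $M_1,M_2$ are functions of the triple $\Theta$ from Section A.5.

For the target filter, let $t_b$ be row $b$ of $h(G_+)Z_+$. Then $|t_b|^2=(G_+h(G_+)^2)_{bb}$, and
$$M_1=-\operatorname{diag}\Big(\frac{(h(G_+)H)_{bb}}{|z_b|^3|t_b|}\Big),\qquad M_2=\operatorname{diag}\Big(\frac1{|z_b||t_b|}\Big)\,h(G_+).$$
For the completed predictor, $Z_+VV^\top=HG^{-1}Z$ gives
$$M_2=\operatorname{diag}\Big(\frac1{|p_b||z_b^+|}\Big),\qquad M_1=M-M_2HG^{-1}.$$

In both cases $(M_1,M_2)=(-\alpha I,I)$ at $\Theta_0$. Both matrices are Lipschitz near $\Theta_0$, uniformly in $B$, and they obey the moment bounds of Step 2 in Section A.5.

Each update is orthogonal to $z_b$, so $\|W\|_F=1$ is conserved. By sign and permutation symmetry, $W^\top W$ stays diagonal. Its entries are $\alpha/m$ on invariant coordinates and $(1-\alpha)/(d-m)$ on noise coordinates. If $m=d$, there is nothing more to prove.

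While $\alpha\ge m/d$, all these entries are at most $1/m$. Let $y_i,y_i^+\in\mathbb R^B$ hold coordinate $i$ of the two views. By (11),
$$\frac{\dot\lambda_i}{2\lambda_i}=\frac1B\,\mathbb E\,y_i^\top(M_1y_i+M_2y_i^+)=a_i-\alpha+O\big(\sqrt{B/m}\big).$$
For a noise coordinate and $C$ large, the right side is at most $-m/(2d)$. So $\alpha$ increases from $m/d$, and the estimate holds for all time. It gives $1-\alpha(t)\le e^{-mt/d}$, and the limit of $W^\top W$ follows. ∎
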